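# Memory–Computation Tradeoffs in Jointly Convex Parametric Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

A semi-amortized optimizer stores $M$ solved instances of a parametric problem, retrieves one as a warm start, and runs $K$ steps of projected gradient descent. Pan, Castellano, Shen and Mallada asked how large $M$ must be to guarantee accuracy $\varepsilon$ over a $d$-dimensional parameter set. We determine the answer, up to constant factors, for objectives that are convex in the decision and the parameter together, when the samples and the retrieval rule may adapt to the problem. For smooth convex objectives the memory is $\Theta((\varepsilon^3K)^{-d/4})$, until $K$ is within a constant factor of the cold-start budget. We find the exact exponents under every $\beta$-growth condition with $\beta>2$, and show that the best span-based first-order method replaces $K$ by $K^2$. For strongly convex objectives with contraction factor $\rho$, the memory is $\Theta((T\log T)^{d/2})$ with $T\asymp\rho^{2K}/\varepsilon$, so a logarithm is unavoidable. The upper bounds extend to parameter-dependent constraints. None of these savings is available to a retrieval scheme fixed before the problem is seen.

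## 1 Introduction

Real-time systems often solve one optimization problem for many values of a parameter $\theta\in\mathbb R^d$. Solutions computed offline can then replace iterations performed online. Pan, Castellano, Shen and Mallada [1] measured this exchange by the number $M(K,\varepsilon)$ of stored solutions needed for $K$ steps of projected gradient descent (PGD) to reach accuracy $\varepsilon$ at every parameter.

For fixed $K$, their upper bounds scale as $\varepsilon^{-d}$. Their lower bounds scale as $\varepsilon^{-d/2}$ under strong convexity and as $\varepsilon^{-d/\beta}$ under $\beta$-growth. A later version [2] shows that $\varepsilon^{-d}$ is tight for strongly convex objectives that are merely Lipschitz in $\theta$. It leaves the other regimes open.

The problems that motivate this theory have more structure. Linear model predictive control (MPC) with convex costs is *jointly convex* in the decision and the parameter. So is the Tikhonov testbed of [1, 2]. So is every hard instance in [1], after adding a function of $\theta$ that does not affect PGD. We therefore ask:

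> *Under joint convexity, how far can the memory bounds be improved by the best choice of samples, retrieval rule and online method?*

In every regime, the answer lies strictly between the known bounds.

**Table 1.** Memory for jointly convex problems, with class constants fixed and $K$ below the cold-start budget. Here $T\asymp\rho^{2K}/\varepsilon$. Earlier bounds in the last two rows are shown for fixed $K$.

| Function class | Earlier lower bound | Earlier upper bound | Tight bound (this paper) |
|---|---|---|---|
| Strongly convex | $T^{d/2}$ | $T^{d}$ | $(T\log T)^{d/2}$ |
| $\beta$-growth, $\beta>2$ | $\varepsilon^{-d/\beta}$ | $\varepsilon^{-d}$ | $(\varepsilon^{3\beta-4}K^{\beta})^{-d/(4\beta-4)}$ |
| Convex smooth | $\varepsilon^{-d/\beta}$, any $\beta>2$ | $\varepsilon^{-d}$ | $(\varepsilon^3K)^{-d/4}$ |

**Paper contributions.**

- *Strongly convex regime (Theorem 1).* Joint convexity halves the exponent, up to a logarithmic factor that we determine exactly.
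- *Growth and convex regimes (Theorem 2).* We prove matching bounds in $K$, $\varepsilon$ and all class constants. Memory falls polynomially in $K$ throughout the range below the phase transition.
- *Other online methods (Theorem 3).* Acceleration replaces $K$ by $K^2$, and no span method does better.
- *Scope (Propositions 1 and 2).* The savings require a design adapted to the problem. They persist under parameter-dependent constraints, a case left for future work in [1, 2].

Section 2 discusses earlier work, Section 3 fixes the model, Section 4 states the results, and Section 5 concludes. Proofs are in the appendices.

## 2 Related Literature

Three lines of work bear on our question.

**Warm starts and multiparametric programming.** Our model comes from [1, 2]. Zeilinger, Jones and Morari [3] earlier combined a stored approximate MPC law with a limited number of online iterations. Bemporad and Filippi [4] use joint convexity to interpolate several stored solutions; Section 4.3 compares this with retrieval. For objectives that are *concave* in a scalar parameter, Giesen et al. [5] show that $O(\varepsilon^{-1/2})$ solutions suffice. Our lower bounds rule out the analogous statement under joint convexity.

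**Regularity of solution maps.** Ross and Witt Nyström [6] prove that the solution map is differentiable almost everywhere when $f-\frac\mu2|x|^2$ is jointly convex. Their hypothesis is stronger than joint convexity together with strong convexity in $x$, and their conclusion gives no covering bound. Like them, we use Minty's parametrization of monotone maps [7].

**Convex approximation and metric geometry.** The exponent $d/2$ originates in the polytope approximation theorems of Dudley [8] and Bronshtein and Ivanov [9]. Our cells are modeled on the Macbeath-region covers of that field [10], although we build them from self-concordant barriers [11, 12]. Testing a Hilbert-valued map against reversible Markov chains is Ball's idea [13]. Our hard instances use lacunary series [14] and Nesterov's chain construction [12].

To our knowledge, none of these works determines the memory of warm-start retrieval under joint convexity.

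## 3 Problem Setup

### 3.1 Jointly convex parametric problems

Norms are Euclidean, $\mathbb B$ is the unit ball, and $\Pi$ denotes projection. Write

$$f^\star(\theta)=\min_{x\in\mathcal X}f(x;\theta),\qquad S(\theta)=\arg\min_{x\in\mathcal X}f(x;\theta),\qquad g(x;\theta)=f(x;\theta)-f^\star(\theta).$$

**Assumption 1.** The sets $\Theta\subset R\mathbb B\subset\mathbb R^d$ and $\mathcal X\subset\mathbb R^n$ are compact and convex, and $\mathcal X$ has nonempty interior. The objective is $G$-Lipschitz in $\theta$ and $L$-smooth in $x$. We set $\Lambda=GR$.

**Assumption 2.** The function $f$ is convex on $\mathcal X\times\Theta$.

We also impose one of the following two conditions.

**Assumption 3.** Each $f(\cdot;\theta)$ is $\mu$-strongly convex, with $0<\mu<L$. We set $\rho=1-\mu/L$.

**Assumption 4.** Let $\beta\in(2,\infty]$. If $\beta<\infty$, then $g(x;\theta)\ge\Phi\operatorname{dist}(x,S(\theta))^\beta$, and we set $r(t)=(t/\Phi)^{1/\beta}$. If $\beta=\infty$, then $\operatorname{diam}\mathcal X\le D$, and we set $r\equiv D$.

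**Assumption justification.** The only structural addition to [1] is joint convexity, on a convex parameter set. The case $\beta=\infty$ is the general smooth convex class, and exponents there are read as limits. In both cases of Assumption 4,

$$\operatorname{dist}(x,S(\theta))\le r(g(x;\theta)),\qquad r(ct)=c^{1/\beta}r(t).$$

Minimizers need not be unique, and $n$ is unrestricted.

### 3.2 Semi-amortized optimization framework

**Offline phase.** A *design* of size $M$ consists of a set $\Theta_M\subset\Theta$ of $M$ parameters, one stored minimizer for each, and a retrieval rule $\pi_{\mathcal D}:\Theta\to\Theta_M$.

**Online phase.** Given $\theta$, let $x_0$ be the solution stored for $\pi_{\mathcal D}(\theta)$, and run $K\ge1$ steps of

$$x_{k+1}=\Pi_{\mathcal X}\big(x_k-L^{-1}\nabla_xf(x_k;\theta)\big).$$

The design is *$(K,\varepsilon)$-accurate* if $\min_{k\le K}g(x_k;\theta)\le\varepsilon$ for every $\theta\in\Theta$.

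**Definition 1 (Memory complexity).** $M(K,\varepsilon)$ is the least $M$ such that every problem in the class has a $(K,\varepsilon)$-accurate design of size at most $M$.

The design may depend on the problem. Our lower bounds thus cover the nearest-neighbor rule of [1], with any placement of the samples.

**Definition 2 (Span methods).** Let $\mathcal A_k$ be the smallest set that contains $x_0$ and is closed under affine combinations, under $\Pi_{\mathcal X}$, and under adding multiples of the first $k$ observed gradients. A *span method* makes its $k$th gradient query in $\mathcal A_{k-1}\cap\mathcal X$ and outputs a point of $\mathcal A_K\cap\mathcal X$. Its choices may depend arbitrarily on $f$ and $\theta$. We write $M_{\rm span}(K,\varepsilon)$ for the memory complexity when any span method may replace PGD.

## 4 Main results: memory–accuracy–computation tradeoff

### 4.1 Strongly convex case

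The following theorem is proved in Appendix B.

**Theorem 1.** *Under Assumptions 1–3, let $T=\Lambda\rho^{2K}/\varepsilon\ge2$. Then*

$$M(K,\varepsilon)\asymp(T\log T)^{d/2},$$

*with constants depending only on $d$ and $L/\mu$. The lower bound holds already for $n=2d$.*

**Where the logarithm comes from.** Joint convexity controls second differences of the solution map, while retrieval depends on first differences. Each of about $\log T$ scales can add a bounded amount to the slope of the map. These contributions add in squares, which costs a factor $\sqrt{\log T}$ in each parameter direction.

### 4.2 Convex with $\beta$-growth case

Define the cold-start budget $K_\star$ and an overhead factor $\lambda$ by

$$K_\star=\frac{L\,r(\varepsilon)^2}{\varepsilon},\qquad \lambda(k)=\min\Big\{\Big(\frac{K_\star}{k}\Big)^{\frac{\beta}{2\beta-2}},\ \frac\Lambda\varepsilon\Big\}.$$

For fixed class constants, $K_\star\asymp\varepsilon^{-(\beta-2)/\beta}$, and the first entry of the minimum is active for small $\varepsilon$. The next two theorems are proved in Appendix C.

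**Theorem 2 (PGD).** *Under Assumptions 1, 2 and 4, let $\varepsilon\le\Lambda$ and $K\le K_\star/5000$. Then*

$$M(K,\varepsilon)\asymp\Big(\frac{\Lambda\,\lambda(K)}{\varepsilon}\Big)^{d/2},$$

*with constants depending only on $d$ and $\beta$. The upper bound is attained by nearest-neighbor retrieval after a change of coordinates that depends on $f$ only through $f^\star$.*

**Theorem 3 (Span methods).** *Under Assumptions 1, 2 and 4, let $\varepsilon\le\Lambda$ and $K^2\le K_\star/5000$. Then, with constants depending only on $d$ and $\beta$,*

$$M_{\rm span}(K,\varepsilon)\asymp\Big(\frac{\Lambda\,\lambda(K^2)}{\varepsilon}\Big)^{d/2}.$$

**Convex smooth case.** For $\beta=\infty$ and small $\varepsilon$, the theorems read

$$M\asymp\Big(\frac{\Lambda^2LD^2}{\varepsilon^3K}\Big)^{d/4},\qquad M_{\rm span}\asymp\Big(\frac{\Lambda^2LD^2}{\varepsilon^3K^2}\Big)^{d/4}.$$

**Phase transition.** For finite $\beta$, both bounds of [1] stay constant in order until $K$ approaches $K_\star$. The true memory decays like $K^{-\beta d/(4\beta-4)}$ over this range, and is of order $\varepsilon^{-d/2}$ at $K=K_\star/5000$. A further constant-factor increase in $K$ makes it bounded, by [1].

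### 4.3 Memory-based acceleration analysis

Substituting the acceleration targets of [1, 2] into Theorems 1 and 2 gives their exact cost.

**Corollary 1.** *Fix $\alpha\in(0,1)$ and the class constants, and let $K\to\infty$. Under Assumptions 1–3, accuracy $(\alpha\rho^2)^K$ costs memory $\asymp(K\alpha^{-K})^{d/2}$. Under Assumptions 1, 2 and 4, accuracy $K^{-\beta/[\alpha(\beta-2)]}$ costs memory*

$$\asymp K^{\frac{\beta d}{4\alpha}\left(\frac2{\beta-2}+\frac{1-\alpha}{\beta-1}\right)}.$$

The earlier upper bounds were $\alpha^{-Kd}$ and $K^{\beta d/[\alpha(\beta-2)]}$.

**Adaptation is necessary.** Retrieval from a fixed grid gains nothing from joint convexity (Appendix D).

**Proposition 1.** *Let $\Theta=R\mathbb B$. Suppose that a single pair $(\Theta_M,\pi_{\mathcal D})$ is $(K,\varepsilon)$-accurate for every problem in the class with $n=1$. Under Assumptions 1–3, $M\ge(\rho T/4)^d$. Under Assumptions 1, 2 and 4, $M\ge(\Lambda/(8\varepsilon))^d$ whenever $K\le c_\beta K_\star$, for a constant $c_\beta>0$.*

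**Retrieval versus interpolation.** Apply [9] to the truncated epigraph of $f^\star$. This gives $O((\Lambda/\varepsilon)^{d/2})$ points whose convex hull approximates the graph. As in [4], the corresponding convex combinations of solutions are $\varepsilon$-optimal with no refinement. Theorems 2 and 3 show that retrieving a single solution costs an extra factor $\lambda^{d/2}$. Online steps remove this factor only when their number is comparable to that of a cold start.

**Parameter-dependent constraints.** In MPC the feasible set moves with the state. The upper bounds persist in that setting (Appendix E).

**Proposition 2.** *Let Assumptions 1 and 2 hold on $\mathcal X\times\Theta^+$, where $\Theta$ is compact and convex, $\Theta^+=\Theta+\varrho\mathbb B$ and $\varrho>0$. Let the feasible sets $\mathcal X(\theta)\subset\mathcal X$, $\theta\in\Theta^+$, be nonempty with closed convex graph. Impose Assumption 3, or Assumption 4 at feasible points of the constrained problems. Let the online method project onto $\mathcal X(\theta)$. Then, for all small $\varepsilon$, the upper bounds of Theorems 1–3 hold over $\Theta$, with feasible outputs and with constants depending on the problem.*

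### 4.4 Proof framework

We sketch the case $\beta=\infty$ with unit constants.

**$\mathcal O(\cdot)$ proof.** Extend the segment from a stored parameter to the test parameter by a factor $\ell$. Suppose that $f^\star$ is within $\tau$ of an affine function on the extended segment. Move the warm start a fraction $1/\ell$ of the way toward a solution at the far end. By joint convexity, the resulting point has gap $O(\tau/\ell)$.

PGD competes with this point without knowing it, so its error is $O(\tau/\ell+1/(\ell^2K))$. A monotone change of coordinates shows that $O((\ell^2/\tau)^{d/2})$ samples make every such segment good, even when $f^\star$ is nonsmooth. Setting both error terms to $\varepsilon$ gives $(\varepsilon^3K)^{-d/4}$.

**$\Omega(\cdot)$ proof.** Take a loss of slope $\tau$ centered at a moving point $\gamma(\theta)$, and add $|\theta|^2$. The sum is jointly convex even if $\gamma$ has second derivatives of order $1/\tau$. A small slope thus lets the solution move quickly with $\theta$, and it also makes PGD move slowly.

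## 5 Conclusion, Limitations, and Future Work

We determined the memory cost of warm-start retrieval for jointly convex problems in all three regimes of [1]. The earlier upper bounds can be improved polynomially, but the earlier lower bounds cannot be attained.

**Limitations and future work.** As in [1], memory counts stored solutions. We do not charge for constructing or representing the retrieval rule. We have not determined whether Euclidean nearest-neighbor retrieval, with well-placed samples, attains our upper bounds. The hard instances depend on $K$ and $\varepsilon$, and individual problems can be much easier. Finally, Theorem 3 concerns span methods rather than arbitrary oracle algorithms.

## References

[1] S. Pan, A. Castellano, Z. Shen, E. Mallada. Memory–computation tradeoffs in semi amortized parametric optimization. arXiv:2607.20769, 2026.

[2] S. Pan, Z. Shen, A. Castellano, E. Mallada. The power of memory: memory–computation tradeoffs in semi-amortized parametric optimization. arXiv:2612.17997, 2026.

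[3] M. Zeilinger, C. Jones, M. Morari. Real-time suboptimal model predictive control using a combination of explicit MPC and online optimization. *IEEE Trans. Automat. Control*, 2011.

[4] A. Bemporad, C. Filippi. An algorithm for approximate multiparametric convex programming. *Comput. Optim. Appl.*, 2006.

[5] J. Giesen, S. Laue, J. Mueller, S. Swiercy. Approximating concavely parameterized optimization problems. *NeurIPS*, 2012.

[6] J. Ross, D. Witt Nyström. Differentiability of the argmin function and a minimum principle for semiconcave subsolutions. arXiv:1808.04402, 2018.

[7] G. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.*, 1962.

[8] R. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory*, 1974.

[9] E. Bronshtein, L. Ivanov. The approximation of convex sets by polyhedra. *Siberian Math. J.*, 1975.

[10] A. Abdelkader, D. Mount. Economical Delone sets for approximating convex bodies. *SWAT*, 2018.

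[11] Y. Nesterov, A. Nemirovskii. *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, 1994.

[12] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[13] K. Ball. Markov chains, Riesz transforms and Lipschitz maps. *Geom. Funct. Anal.*, 1992.

[14] A. Zygmund. Smooth functions. *Duke Math. J.*, 1945.

[15] P. Tseng. On accelerated proximal gradient methods for convex-concave optimization. Manuscript, 2008.

## Appendix A: Preliminaries

The value function is convex and $G$-Lipschitz. As observed in [1],

$$g(x;\theta)\le2G|\theta-\theta'|\qquad\text{for }x\in S(\theta').\tag{1}$$

An $\eta$-separated subset of a ball of radius $a$ in $\mathbb R^k$ has at most $(1+2a/\eta)^k$ points. A maximal one has at least $(a/\eta)^k$ points.

**Online rates.** Fix $\theta$, and let $\mu=0$ in the absence of strong convexity. For every feasible $z$, PGD satisfies the standard inequality

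$$f(x_{k+1})-f(z)\le\tfrac{L-\mu}2|x_k-z|^2-\tfrac L2|x_{k+1}-z|^2.\tag{2}$$

Under Assumption 3, the PGD map is a $\rho$-contraction fixing $x^\star$. Using (2) for the last step gives

$$g(x_K;\theta)\le\tfrac L2\rho^{2K-1}|x_0-x^\star|^2.\tag{3}$$

The accelerated method [15] starts from $z_0=x_0$, takes $t_k=2/(k+1)$, and sets

$$y_k=(1-t_k)x_{k-1}+t_kz_{k-1},\quad z_k=\Pi_{\mathcal X}\big(z_{k-1}-\tfrac k{2L}\nabla f(y_k)\big),\quad x_k=(1-t_k)x_{k-1}+t_kz_k.$$

It is a span method. Smoothness, convexity and the optimality condition for $z_k$ give

$$k(k+1)\big(f(x_k)-f(z)\big)\le(k-1)k\big(f(x_{k-1})-f(z)\big)+2L\big(|z-z_{k-1}|^2-|z-z_k|^2\big).$$

Put $\bar K=K$ for PGD and $\bar K=K^2$ for span methods. Telescoping (2) or the last display shows that, for every feasible $z$,

$$\min_{1\le k\le K}g(x_k;\theta)\le g(z;\theta)+2L|x_0-z|^2/\bar K.\tag{4}$$

**Huber function.** Define

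$$\operatorname{hub}_w(z)=\max_{|y|\le w}\big\{\langle y,z\rangle-\tfrac12|y|^2\big\}.\tag{5}$$

It equals $|z|^2/2$ for $|z|\le w$ and $w|z|-w^2/2$ otherwise. It is convex, $1$-smooth and $w$-Lipschitz, and it is at least $\frac12\min\{|z|^2,w|z|\}$.

## Appendix B: Proof of Theorem 1

### Complexity upper bound

Write $X(\theta)$ for the unique minimizer, and let $V=8\Lambda/\mu$. By (1) and strong convexity, $|X(\theta)-X(\theta')|^2\le V$.

**Lemma 1 (Entropy of the solution set).** *Let $0<\delta^2\le V$ and $m=\lceil\log_2(4V/\delta^2)\rceil$. If $X(\theta_1),\dots,X(\theta_N)$ are $\delta$-separated, then $N\le(1+\sqrt{mV}/\delta)^d$.*

*Proof.* Assume $N\ge2$. Consider symmetric nonnegative $N\times N$ matrices $W$ with zero diagonal and entries summing to one. Let

$$b=\min_W\sum_i\Big|\sum_jW_{ij}(\theta_j-\theta_i)\Big|.$$

We first bound $b$ from below, and then bound $N$ in terms of $b$.

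**Step 1: a reversible chain.** Fix a minimizing $W$. Set $\sigma_i=\sum_jW_{ij}$ and $P_{ij}=W_{ij}/\sigma_i$, ignoring states with $\sigma_i=0$. Then $P$ preserves $\sigma$, is self-adjoint on $L^2(\sigma)$, and is a contraction on $L^1(\sigma)$.

Regard $\theta_i$, $X_i=X(\theta_i)$ and $F_i=f^\star(\theta_i)$ as functions of $i$. Since $\|P\theta-\theta\|_1=b$, we have $\|P^t\theta-\theta\|_1\le tb$ for every integer $t\ge1$. Joint convexity gives

$$f\big((P^tX)_i;(P^t\theta)_i\big)\le(P^tF)_i.$$

Strong convexity, Lipschitz continuity in $\theta$ and stationarity now yield

$$\tfrac\mu2\|P^tX-X\|_2^2\le\sum_i\sigma_i\,g\big((P^tX)_i;\theta_i\big)\le\sum_i\sigma_i\big((P^tF)_i-F_i\big)+Gtb=Gtb.\tag{6}$$

**Step 2: summing over scales.** Telescope the identity

$$\frac{I-P^t}{t}-\frac{I-P^{2t}}{2t}=\frac{(I-P^t)^2}{2t}$$

over $t=1,2,4,\dots,2^{m-1}$. Translate $X$ so that $\|X\|_2^2\le V$, and note that $P^{2^m}\succeq0$. Then

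$$\begin{aligned}\delta^2&\le\sum_{i,j}W_{ij}|X_i-X_j|^2=2\langle X,(I-P)X\rangle\\&=\sum_{k=0}^{m-1}2^{-k}\|(I-P^{2^k})X\|_2^2+2^{1-m}\langle X,(I-P^{2^m})X\rangle\le\frac{2Gbm}\mu+\frac{\delta^2}2.\end{aligned}$$

Hence $b\ge\mu\delta^2/(4Gm)$.

**Step 3: duality and packing.** For vectors $p_i\in\mathbb B$, the symmetry of $W$ gives

$$\sum_{i,j}W_{ij}\langle p_i-p_j,\theta_i-\theta_j\rangle=2\sum_i\Big\langle p_i,\sum_jW_{ij}(\theta_i-\theta_j)\Big\rangle.$$

The minimum over $W$ of the maximum over $p$ of this bilinear form is $2b$. By the minimax theorem, some $p$ satisfies $\langle p_i-p_j,\theta_i-\theta_j\rangle\ge2b$ for all $i\ne j$.

Put $u_i=\theta_i/R+p_i\in2\mathbb B$. Since $|y+z|^2\ge4\langle y,z\rangle$, we have $|u_i-u_j|^2\ge8b/R$. Therefore

$$N\le\big(1+\sqrt{2R/b}\big)^d\le\big(1+\sqrt{mV}/\delta\big)^d.\qquad\square$$

Take $\delta^2=2\varepsilon\rho^{1-2K}/L$, so that $V/\delta^2=4LT/(\mu\rho)\ge1$. Store a maximal $\delta$-separated set of solutions, and assign to each $\theta$ a stored solution within $\delta$ of $X(\theta)$. This design is accurate by (3). By Lemma 1, its size is $O((T\log T)^{d/2})$.

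### Complexity lower bound

Rescaling $f$, $x$ and $\theta$ preserves $T$ and $L/\mu$. We may therefore take $\mu=1$, $R=\pi\sqrt d$ and $G=R+1$. Let $\Theta=R\mathbb B$.

**Construction.** Let $s_j=4^{-j}$, and let $J$ be an integer chosen below. Define maps into $\mathbb R^{2d}$ by

$$\gamma_0(\theta)=(\theta,0),\qquad\gamma_j(\theta)=\big(0,\,s_j\sin(\theta/s_j)\big)\quad(1\le j\le J),$$

where the sine acts coordinatewise. On $\Theta$ we have $|D^k\gamma_j|=O(s_j^{1-k})$ for $k=0,1,2$. Fix a smooth $\chi:\mathbb R^{2d}\to[0,1]$ that equals $1$ on $2\mathbb B$ and vanishes outside $4\mathbb B$. Set

$$H(y,\theta)=\sum_{j=0}^J\chi(y/s_j)\,\langle y,\gamma_j(\theta)\rangle.$$

For a constant $C$ depending only on $d$,

$$|\nabla_y^2H|,\quad|\nabla_\theta H|,\quad|\nabla_\theta^2H|\ \le\ C.\tag{7}$$

Indeed, the $y$-Hessian of the $j$th term is $O(1)$ and is supported on $2s_j\le|y|\le4s_j$. These annuli are disjoint. The $\theta$-derivatives involve only indices with $|y|\le4s_j$. Over those indices, both $\sum|y|$ and $\sum|y|/s_j$ are bounded by geometric series.

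Let $L'=(1-3\rho/4)^{-1}$, which is less than $L=(1-\rho)^{-1}$. Put $q=1-L'/L$ and $c=\min\{q,\rho/(4C)\}$. Define

$$h(y,\theta)=\big(1-\tfrac\rho2\big)\tfrac{|y|^2}2+\tfrac\rho2\operatorname{hub}_{s_J}(y)+cH(y,\theta),$$

$$f(x;\theta)=\max_y\big\{\langle x,y\rangle-h(y,\theta)\big\}+\tfrac12|\theta|^2.$$

**Assumptions.** By (7), $f$ is a maximum of jointly convex functions that are $G$-Lipschitz in $\theta$.

For $|y|\le2s_J$, the function $H$ is linear in $y$. For $|y|\ge2s_J$, the Hessian of the Huber function is at most $I/2$. Thus

$$(1-3\rho/4)I\preceq\nabla_y^2h\preceq I$$

almost everywhere. By conjugacy, $f(\cdot;\theta)$ is $1$-strongly convex and $L'$-smooth.

For $|y|\le s_J$ we have $h=\frac12|y|^2+\langle y,X(\theta)\rangle$, where

$$X(\theta)=c\big(\theta,\varphi(\theta_1),\dots,\varphi(\theta_d)\big),\qquad\varphi(t)=\sum_{j=1}^J4^{-j}\sin(4^jt).$$

Hence $\nabla_xf=x-X(\theta)$ whenever $|x-X(\theta)|\le s_J$, and $X(\theta)$ is the minimizer. Let $\mathcal X$ be the centered ball of radius $3\max_\Theta|X|$. Gradient steps do not increase the distance to $X(\theta)$, so the projection is never active.

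**Online error.** Put $e_k=|x_k-X(\theta)|$. We always have $e_{k+1}\ge qe_k$, and $e_{k+1}=\rho e_k$ if $e_k\le s_J$. By induction,

$$e_k\ge\rho^k\min\{e_0,qs_J\}.$$

Let $J$ be the largest integer with $c^2\rho^{2K}s_J^2>8\varepsilon$, so that $s_J^{-2}\asymp T$. We may assume $J\ge16$, since otherwise $T$ is bounded and $M\ge1$ proves the claim.

Since $g\ge e_k^2/2$, accuracy requires $e_0<cs_J/2$. Two parameters that share a warm start therefore satisfy, for every coordinate $i$,

$$|\theta_i-\theta_i'|<s_J,\qquad|\varphi(\theta_i)-\varphi(\theta_i')|<s_J.\tag{8}$$

**Counting.** A signed sum of four powers of $4$ vanishes only when its terms cancel in pairs. For $t$ uniform on $[-\pi,\pi]$, it follows that $\mathbb E\varphi'(t)^2=J/2$ and $\mathbb E\varphi'(t)^4\le3J^2/4$. By the Paley–Zygmund inequality, the set

$$E=\{t\in[-\pi,\pi]:|\varphi'(t)|\ge\sqrt J/2\}$$

has measure at least $\pi/6$. Since $|\varphi''|\le2/s_J$, Taylor's formula gives

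$$|\varphi(t')-\varphi(t)|\ge\big(\sqrt J/2-1\big)|t'-t|\ge\sqrt J\,|t'-t|/4$$

for $t\in E$ and $|t'-t|\le s_J$. By (8), one warm start serves a subset of $E^d$ that lies in a cube of side $8s_J/\sqrt J$. Hence

$$M\ge\Big(\frac{\pi\sqrt J}{48s_J}\Big)^d\asymp(T\log T)^{d/2}.\qquad\square$$

## Appendix C: Proof of Theorems 2 and 3

We treat both theorems together, using the notation $\bar K$ of (4).

### Complexity upper bound

Extend $f^\star$ to the convex $G$-Lipschitz function $F(\theta)=\min_{\theta'\in\Theta}\{f^\star(\theta')+G|\theta-\theta'|\}$ on $\mathbb R^d$. Define

$$\Psi=F+3G\operatorname{dist}(\cdot,\Theta),\qquad\Delta(\theta;v)=\Psi(\theta+v)+\Psi(\theta-v)-2\Psi(\theta).$$

The function $\Psi$ is convex, coercive and $4G$-Lipschitz.

**Lemma 2 (Extrapolation).** *Let $\theta_0\in\Theta$, $x_0\in S(\theta_0)$, $v\in\mathbb R^d$ and $y\in S(\Pi_\Theta(\theta_0+v))$. For $t\in[0,1]$,*

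$$g\big((1-t)x_0+ty;\ \Pi_\Theta(\theta_0+tv)\big)\le t\,\Delta(\theta_0;v).$$

*Proof.* Put $e=\operatorname{dist}(\theta_0+v,\Theta)$ and $\bar\theta=(1-t)\theta_0+t\Pi_\Theta(\theta_0+v)$. Then $\bar\theta\in\Theta$ is at distance $te$ from $\theta_0+tv$. Hence $\theta_t=\Pi_\Theta(\theta_0+tv)$ is within $te$ of both points. Joint convexity and Lipschitz continuity give

$$f\big((1-t)x_0+ty;\theta_t\big)\le(1-t)F(\theta_0)+tF(\theta_0+v)+2Gte.$$

Convexity of $F$ gives

$$F(\theta_t)\ge F(\theta_0+tv)-Gte\ge(1+t)F(\theta_0)-tF(\theta_0-v)-Gte.$$

Subtracting proves the claim. $\square$

**Lemma 3 (Monotone coordinates).** *There is $\nu\ge1$, depending only on $d$, with the following property. For every $\tau>0$ there is a monotone map $p_\tau:\mathbb R^d\to4G\mathbb B$ such that, for all $\theta,v\in\mathbb R^d$ and $\ell\ge1$,*

$$\langle p_\tau(\theta+v)-p_\tau(\theta),v\rangle\le\frac\tau{4\nu\ell^2}\quad\Longrightarrow\quad\Delta(\theta;\ell v)\le\tau.$$

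*Proof.* The epigraph $Q$ of $\Psi$ is closed and convex, has nonempty interior, and contains no line. It therefore has a nondegenerate $\nu$-self-concordant barrier $B$ with $\nu=O(d)$ [11, Theorem 2.5.1]. Write $\|z\|_y^2=z^\top\nabla^2B(y)z$. For interior points $y,y'$, we use three standard facts [12, Theorems 4.1.5, 4.1.7 and 4.2.4]:

- (a) If $\|z-y\|_y\le1$, then $z\in Q$.
- (b) $\langle\nabla B(y')-\nabla B(y),y'-y\rangle\ge\xi^2/(1+\xi)$, where $\xi=\|y'-y\|_y$.
- (c) $\langle\nabla B(y),z-y\rangle\le\nu$ for all $z\in Q$.

Put $\omega=\tau/(2\nu)$. As $t\downarrow\Psi(\theta)$, the barrier blows up, so $\partial_tB(\theta,t)\to-\infty$. By (c), $\partial_tB(\theta,t)\ge-\nu/(t-\Psi(\theta))$. Hence there is $t(\theta)\in(\Psi(\theta),\Psi(\theta)+\tau/2]$ at which $\omega\,\partial_tB=-1$. Set $y(\theta)=(\theta,t(\theta))$, and define $p_\tau$ by

$$\omega\nabla B(y(\theta))=(p_\tau(\theta),-1).$$

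For every unit vector $e$, the ray from $y(\theta)$ in direction $(e,4G)$ lies in $Q$. Thus (c) gives $|p_\tau|\le4G$.

Now take $y=y(\theta)$ and $y'=y(\theta+v)$. By (b),

$$\langle p_\tau(\theta+v)-p_\tau(\theta),v\rangle\ge\omega\,\xi^2/(1+\xi)\ge0.$$

If the left side is at most $\omega/(2\ell^2)$, then $\xi\le1/\ell$. By (a), both points $y\pm\ell(y'-y)$ lie in $Q$. Adding the two epigraph inequalities gives

$$\Psi(\theta+\ell v)+\Psi(\theta-\ell v)\le2t(\theta)\le2\Psi(\theta)+\tau.\qquad\square$$

**The design.** By (1), an $\varepsilon/(2G)$-net of $\Theta$ gives memory $O((\Lambda/\varepsilon)^d)$. It remains to prove the bound corresponding to the first entry of $\lambda(\bar K)$. For a constant $A\ge1$ chosen below, set

$$\ell=A\,(K_\star/\bar K)^{\frac\beta{2\beta-2}},\qquad\tau=\frac{\ell\varepsilon}2,\qquad\zeta=\min\Big\{3,1+\frac\beta2\Big\},\qquad\tau_k=2^{\zeta k}\tau.$$

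Note that $2<\zeta<\beta$. Define

$$p=\sum_{k\ge0}2^{-(\zeta-2)k}p_{\tau_k},\qquad u(\theta)=\frac\theta R+\frac{p(\theta)}G,\qquad\eta^2=\frac\tau{\nu\Lambda\ell^2}.$$

Since $\zeta>2$, the set $u(\Theta)$ lies in a ball whose radius depends only on $\beta$. Choose $\Theta_M$ so that its image is a maximal $\eta$-separated subset of $u(\Theta)$. Retrieve the nearest neighbor in the coordinates $u$. The size of the design is

$$O\big((1+1/\eta)^d\big)=O\big((\Lambda\ell/\varepsilon)^{d/2}\big).$$

**Accuracy.** Let $\theta_0=\pi_{\mathcal D}(\theta)$ and $v=\theta-\theta_0$. Then

$$\langle p(\theta)-p(\theta_0),v\rangle\le\frac\Lambda4|u(\theta)-u(\theta_0)|^2\le\frac\tau{4\nu\ell^2}.$$

Every summand of $p$ is monotone. So for every $k\ge0$,

$$\langle p_{\tau_k}(\theta)-p_{\tau_k}(\theta_0),v\rangle\le\frac{\tau_k}{4\nu(2^k\ell)^2},$$

and Lemma 3 gives $\Delta(\theta_0;2^k\ell v)\le\tau_k$.

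Let $\delta_k$ be the distance from $x_0$ to $S(\Pi_\Theta(\theta_0+2^k\ell v))$, attained at a point $y_k$. Lemma 2, applied to the midpoint of $x_0$ and $y_{k+1}$, together with Assumption 4 gives

$$\delta_k\le\tfrac12\delta_{k+1}+r(\tau_{k+1}).\tag{9}$$

The numbers $\delta_k$ are bounded, and $\zeta<\beta$. Iterating (9) yields

$$\delta_0\le r(\tau)\sum_{k\ge0}2^{-k+\zeta(k+1)/\beta}=:C_\beta\,r(\tau).$$

Put $z=x_0+(y_0-x_0)/\ell$. Lemma 2 with $t=1/\ell$ gives $g(z;\theta)\le\tau/\ell=\varepsilon/2$. Also $|z-x_0|\le C_\beta\ell^{1/\beta-1}r(\varepsilon)$. By (4), the online error is at most

$$\frac\varepsilon2+2C_\beta^2\,\varepsilon\,\ell^{2/\beta-2}\frac{K_\star}{\bar K}\le\frac\varepsilon2+\frac{2C_\beta^2\,\varepsilon}A.$$

Taking $A=4C_\beta^2$ completes the upper bound.

### Complexity lower bound

Let $\Theta=R\mathbb B$. For a constant $C_0$ fixed below, put

$$\ell=\min\Big\{\Big(\frac{K_\star}{1152\bar K}\Big)^{\frac\beta{2\beta-2}},\ \frac\Lambda{18C_0\varepsilon}\Big\}\asymp\lambda(\bar K).$$

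The first entry is at least $2$. If $\ell<2$, then $\Lambda/\varepsilon$ is bounded and $M\ge1$ proves the claim. Assume $\ell\ge2$, and set

$$w=3\sqrt{\frac\varepsilon{LK}},\qquad a=4Kw\ell,\qquad\tau=\frac{Lwa}4=9\ell\varepsilon,\qquad s=\sqrt{\frac{2C_0R\tau}G}\le R.$$

**A fast solution map.** Choose $Z\ge(R/(8s))^d$ centers $\vartheta_j\in(R-s)\mathbb B$ that are $4s$-separated. Choose $1/\ell$-separated labels $b_1,\dots,b_Z\in\frac34\mathbb B\subset\mathbb R^{n'}$; any $n'\ge1$ with $(3\ell/4)^{n'}\ge Z$ allows this. Fix a smooth $\chi:\mathbb R^d\to[0,1]$ that equals $1$ on $\mathbb B$ and vanishes outside $2\mathbb B$. Define

$$\gamma(\theta)=a\sum_{j=1}^Z\chi\Big(\frac{\theta-\vartheta_j}s\Big)\Big(\frac{\theta-\vartheta_j}{4s},\ b_j\Big).$$

At most one term is nonzero at any point. Hence $|\gamma|\le a$, $|D\gamma|\le C_0a/s$ and $|D^2\gamma|\le C_0a/s^2$, where $C_0$ depends only on $\chi$.

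The image $\gamma(\Theta)$ contains $Z$ flat $d$-dimensional discs of radius $a/4$, at mutual distance at least $a/\ell=4Kw$. It therefore contains a $4Kw$-separated set of size at least

$$Z(\ell/4)^d\ge\Big(\frac{R\ell}{32s}\Big)^d\asymp\Big(\frac{\Lambda\ell}\varepsilon\Big)^{d/2}.\tag{10}$$

**The objective.** Take $m=1$ for PGD and $m=K+1$ for span methods. In both cases $m\le2K$ and $Km\le2\bar K$. On $\mathcal X=(a\mathbb B)^m$, with blocks $x^i\in\mathbb R^{d+n'}$, define

$$f(x;\theta)=\frac L4\Big[\operatorname{hub}_w\big(x^1-\gamma(\theta)\big)+\sum_{i=2}^m\operatorname{hub}_w\big(x^i-x^{i-1}\big)\Big]+\frac G{4R}|\theta|^2.$$

The unique minimizer has every block equal to $\gamma(\theta)$. We check the assumptions.

- *Smoothness.* The map $x\mapsto(x^1,x^2-x^1,\dots)$ has norm at most $2$, so $f$ is $L$-smooth in $x$.
- *Joint convexity.* For $|y|\le w$, the Hessian of $\frac L4\langle y,\gamma(\theta)\rangle$ has norm at most $C_0\tau/s^2=G/(2R)$. By (5), the first Huber term plus the quadratic is a maximum of jointly convex functions. The remaining terms are convex.
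- *Lipschitz continuity.* We have $|\nabla_\theta f|\le C_0\tau/s+G/2\le G$.

For the growth condition, let $e=\max_i|x^i-\gamma(\theta)|\le2a$. The norms of the $m$ Huber arguments sum to at least $e$. Jensen's inequality and $mw\le2a$ give

$$g(x;\theta)\ge\frac L8\min\Big\{\frac{e^2}m,\ we\Big\}\ge\tau\Big(\frac e{2a}\Big)^2.\tag{11}$$

By the choice of $\ell$,

$$(\operatorname{diam}\mathcal X)^2=4a^2m=576\,Km\,\ell^2\varepsilon/L\le\ell^{2/\beta}r(\varepsilon)^2\le r(\tau)^2.$$

For $\beta=\infty$, this is Assumption 4. For finite $\beta$, combining it with (11) gives

$$\operatorname{dist}(x,S(\theta))\le\sqrt m\,e\le r(\tau)\min\{1,(g/\tau)^{1/2}\}\le r(g).$$

**Online error.** Suppose that the warm start is the solution for $\theta_0$, and that $|\gamma(\theta)-\gamma(\theta_0)|\ge2Kw$.

Each PGD step moves by at most $w/4$, so $e\ge Kw$ throughout.

For a span method, every point of $\mathcal A_k$ has all blocks $i>k$ equal to $\gamma(\theta_0)$. This follows by induction: the gradient at such a point is supported on the first $k+1$ blocks, and the projection acts blockwise. The last block of the output is therefore unchanged, so $e\ge2Kw$.

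In both cases (11) gives $g\ge LKw^2/8=9\varepsilon/8$. Two parameters whose images under $\gamma$ are at least $4Kw$ apart thus cannot share a warm start. The lower bound follows from (10). $\square$

## Appendix D: Proof of Proposition 1

By a volume comparison, some $\theta$ and $\theta_0=\pi_{\mathcal D}(\theta)$ satisfy

$$4w:=|\theta-\theta_0|\ge RM^{-1/d}/2.$$

Let $\psi$ be the affine function with unit gradient such that $\psi(\theta)=2w$ and $\psi(\theta_0)=-2w$. For $0<E\le Gw$ and $\mathcal X=[-a,a]$, define

$$f(x;\vartheta)=\frac E\beta\Big|\frac xa\Big|^\beta+\frac Gw\operatorname{hub}_w\Big(\psi(\vartheta)-\frac{Ex}{Ga}\Big).$$

We use $\beta=2$ in the strongly convex case, and omit the first term when $\beta=\infty$.

The function is jointly convex and $G$-Lipschitz in $\vartheta$. Its second term has curvature at most $E^2/(Gwa^2)$ in $x$. Up to constants, that term equals $-Ex/a$ at $\theta$ and $Ex/a$ at $\theta_0$. So PGD starts at $-a$, while the solution is $a$.

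**Strongly convex case.** Take $E=\rho Gw$ and $a^2=E/\mu$. The curvature lies between $\mu$ and $\mu(1+\rho)\le L$. The error after $K$ steps is $2\rho^{2K+1}Gw$. Requiring this to be at most $\varepsilon$ gives $M^{1/d}\ge\rho T/4$.

**Growth case.** Suppose that $Gw\ge\varepsilon$, and take $E=\varepsilon$ and $a=r(\varepsilon)/4$. Assumption 4 is immediate for $\beta=\infty$. For finite $\beta$, it holds because the Bregman divergence of $|t|^\beta/\beta$ is at least $2^{2-\beta}|t-t'|^\beta/\beta$.

The curvature is $O_\beta(L/K_\star)$. This is at most $L$ when $1\le K\le c_\beta K_\star$ and $c_\beta$ is small. Each step moves by at most $2\varepsilon/(aL)=32a/K_\star$. If also $c_\beta\le1/64$, the iterates stay in $[-a,-a/2]$, where

$$g\ge(3/2-1/\beta)\,\varepsilon>\varepsilon.$$

Accuracy therefore forces $Gw<\varepsilon$, and so $M^{1/d}\ge\Lambda/(8\varepsilon)$. $\square$

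## Appendix E: Proof of Proposition 2

The constrained value function is finite and convex. After halving $\varrho$ and enlarging $G$, it is $G$-Lipschitz on $\Theta^+$. Define $\Psi$ using $\Theta^+$.

Inequalities (2)–(4) hold for any $x_0\in\mathcal X$ and any $z\in\mathcal X(\theta)$, and $x_1,\dots,x_K$ are feasible. Lemma 2 holds whenever $\theta_0+v\in\Theta^+$. In that case $e=0$ in its proof, and the interpolated point is feasible because the graph is convex.

**Growth case.** Use the design of Appendix C on $\Theta$, with $A=16C_\beta^2$. Monotonicity of $p$ gives $|v|\le R\eta$, and hence $\ell|v|\le C\sqrt\tau$ for a constant $C$. Also $\tau=O(\varepsilon^{\beta/(2\beta-2)})$ tends to zero.

Stop the recursion (9) at the largest $k_0$ with $2^{k_0}C\sqrt\tau\le\varrho$. All parameters used then lie in $\Theta^+$, and

$$\delta_0\le C_\beta r(\tau)+2^{-k_0}\operatorname{diam}\mathcal X=C_\beta r(\tau)+O(\sqrt\tau)\le2C_\beta r(\tau)$$

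for small $\varepsilon$. The rest of the proof is unchanged.

**Strongly convex case.** Let $\theta,\theta'\in\Theta$ with $0<|\theta'-\theta|\le\varrho$. Apply Lemma 2 with $t=|\theta'-\theta|/\varrho$ and $v=(\theta'-\theta)/t$. Since $\Delta\le8G\varrho$,

$$|X(\theta')-X(\theta)|\le t\operatorname{diam}\mathcal X+\sqrt{16G\varrho t/\mu}.$$

Thus $|X(\theta')-X(\theta)|^2\le C|\theta'-\theta|$ throughout $\Theta$, for a constant $C$.

In the proof of Lemma 1, the point $(P^tX)_i$ is feasible for the parameter $(P^t\theta)_i$. Its mean gap there is at most

$$\sum_i\sigma_i\big((P^tF)_i-f^\star((P^t\theta)_i)\big)=\sum_i\sigma_i\big(F_i-f^\star((P^t\theta)_i)\big)\le Gtb.$$

Therefore $\|P^tX-X(P^t\theta)\|_2^2\le2Gtb/\mu$, while $\|X(P^t\theta)-X\|_2^2\le Ctb$. Together these give $\|P^tX-X\|_2^2=O(tb)$, which replaces (6). Steps 2 and 3 now apply with $V=\max\{8\Lambda/\mu,(\operatorname{diam}\mathcal X)^2\}$ and different constants. $\square$
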